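# Minimax Estimation of the Reduced-Rank Matrix Integer-Valued Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract**: Matrices of counts often have many rows and columns but are recorded at few time points. The matrix integer-valued autoregressive (MINAR) model and its reduced-rank version (RRMINAR) are designed for matrix count data, and their advantage is usually measured by counting parameters. This paper shows that the parameter count can overstate their statistical difficulty by a polynomial factor. We determine the minimax risk for the autoregressive coefficient, up to logarithmic factors, for all dimensions $m\times n$, all ranks $(k_1,k_2)$ and all series lengths $T\ge4$, with unknown innovation means. For $m=n$ and $k_1=k_2=k$ it is $\min\{k^2,\,k\sqrt{m/T},\,mk/T\}$. The middle term comes from the non-negativity that thinning imposes. The threshold for consistent estimation is $Tk_1k_2\asymp m+n$, up to logarithms. Thus four time points suffice when $k$ is sufficiently larger than $\sqrt m$, whereas no bounded number suffices in the real-valued model. The optimal estimator needs no rank selection, but it uses exhaustive search. Under a signal condition, we also give a polynomial-time algorithm that converges from zero and is rate-optimal for long series and for ranks proportional to the dimensions.

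## 1 Introduction

Counts classified in two ways arise in criminology, epidemiology and retail. Examples are offences by type and district, infections by age and region, and sales by product and store. The classification can be refined almost at will, while the period over which the mechanism is stable is often short. A basic question is therefore how many time points are needed to learn the dynamics of a large count matrix.

Steutel and van Harn (1979) introduced thinning, and Al-Osh and Alzaid (1987) used it to build the INAR(1) model. Latour (1997) developed the multivariate (MGINAR) model, and Kirchner (2017) connected its least squares estimation with Hawkes processes. For real-valued matrices, Chen et al. (2021) proposed the bilinear matrix autoregression (MAR), and Xiao et al. (2022) added rank constraints (RRMAR). The count analogues are the MINAR model of Xu et al. (2024) and the RRMINAR model of Cui, Guo and Wang (2025). Other matrix thinning operators are studied by Cui and Hu (2026) and Liu et al. (2026).

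Cui et al. (2025) motivate their model by high dimensionality, and they compare it with its competitors through the number of parameters, which is of order $mk_1+nk_2$. Their theory keeps $m,n$ fixed, lets $T\to\infty$, and starts the iteration from a consistent estimate. They leave rank selection theory and global convergence open, and they regard non-negativity of the coefficients as a limitation.

High-dimensional results exist for related models. Xu, Sarkar, Khare and Michailidis (2026) analyze regularized Gaussian MAR models, and their low-rank bound assumes $T\gtrsim m+n$. Mark et al. (2019) obtain sparse and low-rank bounds for saturated log-linear vector count models. Non-negativity can replace an $\ell_1$ penalty in regression (Meinshausen, 2013; Slawski and Hein, 2013), but it does not change the minimax rate of fixed-rank principal component analysis (Cai et al., 2021).

This paper shows that, when the ranks grow, non-negativity and low rank together give more than the usual rank and $\ell_1$ bounds. The reason is geometric. In spectral norm, the unit ball of $m\times m$ matrices has metric entropy of order $m^2$, while its non-negative part has entropy nearly linear in $m$. Low rank converts this spectral approximation into Frobenius approximation. We combine this fact with a concentration inequality for Poisson autoregressions and with a test that eliminates the $mn$ unknown innovation means. A matching lower bound then identifies the minimax rate. No sparsity, incoherence or singular value gap is assumed.

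Section 2 describes the model and its probabilistic properties. Section 3 constructs the estimators, and Section 4 states the main results. Section 5 compares the models, and Section 6 concludes. The proofs are in the Appendix.

*Notation.* We write $|v|$ for the Euclidean norm. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, while $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise. The trace inner product is $\langle\cdot,\cdot\rangle$. Throughout, $m\ge2$, $n\ge1$, $T\ge4$, $1\le k_1\le m$, $1\le k_2\le n$, and
$$p=mn,\qquad L=\log(mnT).$$
The numbers $0<\rho<1$ and $0<c_0<c_1$ are fixed. The constants $K,K',K_0,K_1,\dots$ and those hidden in $\lesssim$ and $\asymp$ depend only on these three numbers.

## 2 Matrix integer-valued autoregressive model

### 2.1 Definition and model

Let $\alpha\circ y$ be a sum of $y$ independent Poisson$(\alpha)$ variables.

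**Definition 2.1** (Cui et al., 2025). Let $A\in\mathbb R_{\ge0}^{m\times m}$, $B\in\mathbb R_{\ge0}^{n\times n}$ and $C\in\mathbb R_{\ge0}^{m\times n}$. The MINAR(1) model is
$$X_t(i,j)=\sum_{k,l}\{A(i,k)B(j,l)\}\circ X_{t-1}(k,l)+E_t(i,j),$$
where $E_t(i,j)\sim\text{Poisson}(C(i,j))$ and all thinnings and innovations are independent. The RRMINAR(1) model also restricts the ranks of $A$ and $B$.

Put $x_t=\mathrm{vec}(X_t)$, $c=\mathrm{vec}(C)$ and $\Phi=B\otimes A$. Given the past, the coordinates of $x_t$ are independent, and
$$x_{t,i}\sim\text{Poisson}(\lambda_{t,i}),\qquad \lambda_t=c+\Phi x_{t-1}.\tag{2.1}$$
We observe $X_1,\dots,X_T$ from the stationary solution, whose mean is $\mu=(I-\Phi)^{-1}c$.

**Definition 2.2.** The class $\mathcal P(k_1,k_2)$ consists of the models with $\mathrm{rank}(A)\le k_1$, $\mathrm{rank}(B)\le k_2$ and
$$\|\Phi\|_2\le\rho,\qquad \min_i c_i\ge c_0,\qquad \max_i\mu_i\le c_1 .\tag{2.2}$$
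Its minimax risk is
$$\mathfrak R=\inf_{\hat\Phi}\sup_{\mathcal P(k_1,k_2)}\mathbb E\|\hat\Phi-\Phi\|_F^2 .$$

The choice $(k_1,k_2)=(m,n)$ gives the MINAR(1) model. The choice $n=1$ gives the Poisson MGINAR(1) model, with or without a rank constraint.

### 2.2 Model interpretation

An entry of $\Phi$ is the expected number of events in one cell caused by one earlier event in another. The first condition in (2.2) is a dimension-free strengthening of the usual spectral radius condition. The other two keep the mean counts of order one. The matrix $C$ is otherwise arbitrary and unknown.

Every model in the class has $\|\Phi\|_F^2\le k_1k_2$, and this order is attained. Put
$$\beta=\min\{\rho,\,1-c_0/c_1\}.$$
Divide the rows into $k_1$ groups and the columns into $k_2$ groups. Let $A/\beta$ and $B$ average within groups, and let all entries of $C$ equal $c_0$. Then $\|\Phi\|_F^2=\beta^2k_1k_2$. We therefore call estimation *consistent* when $\mathfrak R/(k_1k_2)\to0$.

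### 2.3 Probabilistic properties

The residuals $x_t-\lambda_t$ are martingale differences with covariance $\mathrm{diag}(\mu)$ (Latour, 1997; Cui et al., 2025). Hence
$$\mathrm{Cov}(x_{t+j},x_t)=\Phi^j\Gamma,\qquad \Gamma=\sum_{j\ge0}\Phi^j\mathrm{diag}(\mu)(\Phi^j)^\top,\qquad c_0I\preceq\Gamma\preceq\frac{c_1}{1-\rho^2}I.\tag{2.3}$$
We need an inequality of Hanson–Wright type (compare Rudelson and Vershynin, 2013) for these dependent, unbounded counts. It does not use the Kronecker structure.

**Proposition 2.1.** *Let $x_t$ be a stationary process (2.1) in any dimension $d$, satisfying (2.2). Let $y$ stack $x_1-\mu,\dots,x_\tau-\mu$, and let $\ell\ge\max\{2,\log(d\tau)\}$. On a suitable probability space there is an event $G$, with $\mathbb P(G^c)\le e^{-\ell}$, such that for all deterministic $v$, $M$ and $\zeta\ge1$,*
$$\mathbb P\big(G,\ |v^\top y|>K\sqrt{\ell\zeta}\,|v|\big)\le2e^{-\zeta},$$
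$$\mathbb P\Big(G,\ |y^\top My-\mathbb Ey^\top My|>K\big\{\ell\sqrt\zeta\,\|M\|_F+\ell^2\zeta\|M\|_2\big\}\Big)\le6e^{-\zeta}.$$

The proof is given in Section A.2.

## 3 Methodology

### 3.1 Covering the coefficient matrices

Let $\mathcal A(m,k)$ be the set of non-negative $m\times m$ matrices with rank at most $k$ and spectral norm at most one.

**Proposition 3.1.** *For $0<\varepsilon\le1$, the set $\mathcal A(m,k)$ contains an $\varepsilon$-net in spectral norm whose log-cardinality is*
$$\lesssim m\,\min\{k,\ \varepsilon^{-2}\log(2m)\}\,\log(2m/\varepsilon).$$

The proof is given in Section A.3. It uses Maurey's empirical method (Pisier, 1981) with entrywise matrix sampling (Achlioptas and McSherry, 2007). Sampling weighted by row and column sums appears in Braverman et al. (2021).

For $0\le j\le J=\lceil\log_2(mnT)\rceil$, fix such a net $\mathcal N_m(k,j)$ with $\varepsilon=2^{-j}$, taking $\mathcal N_m(k,0)=\{0\}$. For all $k\le m$, $k'\le n$ and $j,j'\le J$, form the family
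$$\mathcal F=\{\rho B'\otimes A':\ A'\in\mathcal N_m(k,j),\ B'\in\mathcal N_n(k',j')\}.$$
Let $\mathcal D$ be the union of these families. For $\Theta\in\mathcal D$, put
$$\mathrm{pen}(\Theta)=\frac{L^2}{T}\Big(L+\min_{\mathcal F\ni\Theta}\log|\mathcal F|\Big).$$

### 3.2 Estimation by differenced comparisons

When $T$ is bounded, $C$ cannot be estimated accurately. We remove it by differencing and use a lagged difference as an instrument, as Anderson and Hsiao (1981) do for dynamic panels. With $z_t=x_t-x_{t-1}$, define
$$S(\Theta,\Theta')=\frac1{T-3}\sum_{t=3}^{T-1}(z_{t+1}-\Theta z_t)^\top(\Theta-\Theta')(I-\Theta')^2z_{t-1}.$$
The factor $(I-\Theta')^2$ makes $\mathbb ES(\Theta,\Phi)$ a positive definite quadratic form in $\Theta-\Phi$. For a sufficiently large constant $K_0$, let
$$D(\Theta,\Theta')=S(\Theta,\Theta')-S(\Theta',\Theta)+K_0\{\mathrm{pen}(\Theta)-\mathrm{pen}(\Theta')\},$$
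$$\hat\Phi\in\operatorname*{argmin}_{\Theta\in\mathcal D}\ \max_{\Theta'\in\mathcal D}D(\Theta,\Theta').\tag{3.1}$$
This way of combining antisymmetric comparisons follows Baraud et al. (2017).

**Remark 1.** The estimator does not use $k_1$ or $k_2$. It is always a Kronecker product of non-negative matrices, with $\|\hat\Phi\|_2\le\rho$. It requires an exhaustive search, and its role is to identify the statistical limit.

### 3.3 Iterative estimation

Let $\mathcal R$ be the rearrangement of entries with $\mathcal R(B\otimes A)=\mathrm{vec}(A)\mathrm{vec}(B)^\top$ (Van Loan and Pitsianis, 1993). For $\Theta\in\mathbb R^{p\times p}$, $U\in\mathbb R^{m\times m}$ and $V\in\mathbb R^{n\times n}$, define $\Theta_V$ and $\Theta^U$ by
$$\langle\Theta_V,A'\rangle=\langle\Theta,V\otimes A'\rangle,\qquad\langle\Theta^U,B'\rangle=\langle\Theta,B'\otimes U\rangle\quad\text{for all }A',B'.$$
Write $\mathrm{prox}_g(Y)=\operatorname{argmin}_\Theta\{\frac12\|\Theta-Y\|_F^2+g(\Theta)\}$. For sufficiently large $K_1,K_2$, set
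$$h=\lceil K_1L\rceil,\quad N=\lfloor T/(4h^2)\rfloor,\quad\sigma=K_2L^3/\sqrt N,\quad\eta=(1-\rho^2)/c_1 .$$
Let $g_1=\sigma\sqrt m\|\cdot\|_*$ if $\sigma k_1\le\sqrt{k_2}$, and $g_1=\sigma\|\cdot\|_1$ otherwise. Define $g_2$ by exchanging $(m,k_1)$ and $(n,k_2)$.

**Algorithm 1.**

1. For $i\le2hN$, form
$$u_i=\frac{x_{2ih-1}-x_{(2i-1)h-1}}{\sqrt2},\qquad u_i^+=\frac{x_{2ih}-x_{(2i-1)h}}{\sqrt2}.$$
Split these pairs into $2h$ batches of size $N$, and set $\Theta_0=0$.
2. For $r=1,\dots,2h$, perform the following steps.
   - Compute $Y=\Theta_{r-1}+\frac\eta N\sum_{i\in\text{batch }r}(u_i^+-\Theta_{r-1}u_i)u_i^\top$.
   - If $r\le h$, let $g(\Theta)=\sigma(m+n)\|\mathcal R(\Theta)\|_*$.
   - If $r>h$, let $(\mathrm{vec}\,U,\mathrm{vec}\,V)$ be a leading pair of unit singular vectors of $\mathcal R(\Theta_{r-1})$. Let $g(\Theta)=g_1(\Theta_V)+g_2(\Theta^U)$ on the subspace $\mathcal T=\{V\otimes A'+B'\otimes U\}$, and let $g=\infty$ elsewhere.
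   - Obtain $\Theta_r$ from $\mathrm{prox}_g(Y)$ by clipping its singular values at one.
3. Return $\tilde\Phi=\Theta_{2h}$.

**Remark 2.** The algorithm solves $O(L)$ semidefinite programs of polynomial size. We analyze exact solutions; numerical errors enter the recursion (A.5) additively. The first penalty is that of Tsiligkaridis and Hero (2013), and tangent-space steps are standard in low-rank estimation (see Luo and Zhang, 2024).

## 4 Theory

Define
$$\psi_A=\min\Big\{\frac{mk_1}T,\sqrt{\frac{mk_1k_2}T}\Big\},\qquad\psi_B=\min\Big\{\frac{nk_2}T,\sqrt{\frac{nk_1k_2}T}\Big\},$$
$$\psi=\min\{k_1k_2,\ \psi_A+\psi_B\}.$$
The following theorem is the main result.

**Theorem 4.1.** *For all $m,n,k_1,k_2$ and all $T\ge4$,*
$$\psi\ \lesssim\ \mathfrak R\ \le\ \sup_{\mathcal P(k_1,k_2)}\mathbb E\|\hat\Phi-\Phi\|_F^2\ \lesssim\ L^3\psi,$$
*where $\hat\Phi$ is the estimator (3.1).*

The proof is given in Section A.4. With $w=m/(Tk_1k_2)$, we have $\min\{w,\sqrt w\}\le\psi_A/(k_1k_2)\le\sqrt w$, and similarly for $\psi_B$. This gives the required series length.

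**Corollary 4.1.** *Consistent estimation is possible if $Tk_1k_2/\{(m+n)L^6\}\to\infty$, and impossible if $Tk_1k_2/(m+n)$ stays bounded. In particular, let $T=4$, $m=n\to\infty$ and $k_1=k_2=\lceil m^\kappa\rceil$ with $0\le\kappa\le1$. Consistent estimation is then possible if and only if $\kappa>1/2$, in which case*
$$\mathfrak R/(k_1k_2)=m^{1/2-\kappa+o(1)}.$$

**Remark 3.** The factors are recovered as well. Suppose that $\Phi$ and $\hat\Phi=\hat B\otimes\hat A$ are non-zero, and let $\vartheta$ be the angle between $\hat A$ and $A$. Then $\|\hat\Phi-\Phi\|_F\ge\|\Phi\|_F\sin\vartheta$, and $\vartheta\le\pi/2$ by non-negativity. Under the normalization $\|\hat A\|_F=\|A\|_F=1$, it follows that $\|\hat A-A\|_F^2\le2\|\hat\Phi-\Phi\|_F^2/\|\Phi\|_F^2$. The same holds for $B$.

The next result shows that the square-root rate is unavailable when signs are unrestricted.

**Theorem 4.2.** *Consider the stationary model $X_t=AX_{t-1}B^\top+E_t$, where $E_t$ has independent $N(0,1)$ entries. Over real $A,B$ of ranks at most $k_1,k_2$ with $\|B\otimes A\|_2\le\rho$, the minimax risk is*
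$$\gtrsim\min\Big\{k_1k_2,\frac{mk_1+nk_2}T\Big\}\ge\frac{k_1k_2}T.$$
*Thus consistent estimation with bounded $T$ is impossible at every rank.*

The proof is given in Section A.5. Our last theorem concerns computation.

**Theorem 4.3.** *Suppose that the model belongs to $\mathcal P(k_1,k_2)$ and that $T\|\Phi\|_F^2\ge K_3L^8(m+n)^2$ for a sufficiently large $K_3$. With probability at least $1-(mnT)^{-2}$, the output of Algorithm 1 satisfies*
$$\|\tilde\Phi-\Phi\|_F^2\lesssim L^8\Big[\min\Big\{\frac{mk_1}T,\,m\sqrt{\frac{k_2}T}\Big\}+\min\Big\{\frac{nk_2}T,\,n\sqrt{\frac{k_1}T}\Big\}\Big].$$

The proof is given in Section A.6. The first minimum has the order of $\psi_A$ if $Tk_2\gtrsim mk_1$ or $k_1\asymp m$, and similarly for the second.

## 5 Comparison of the models

Let $m=n$ and $k_1=k_2=k$. Table 1 lists the consequences of Theorems 4.1 and 4.2. The MGINAR row is obtained by viewing the data as an $m^2\times1$ matrix.

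*Table 1. Orders of magnitude, with logarithmic factors omitted.*

| Model | Parameters in $\Phi$ | Minimax risk | Length needed for consistency |
|---|---|---|---|
| MGINAR(1) | $m^4$ | $\min\{m^2/\sqrt T,\ m^4/T\}$ | $T\gg1$ |
| MINAR(1) | $m^2$ | $\min\{m^{3/2}/\sqrt T,\ m^2/T\}$ | $T=4$ suffices |
| RRMINAR(1) | $mk$ | $\min\{k^2,\ k\sqrt{m/T},\ mk/T\}$ | $T\gg m/k^2$ |
| Gaussian RRMAR(1) | $mk$ | $\gtrsim\min\{k^2,\ mk/T\}$ | at least $T\gg m/k$ |

The RRMINAR model has three regimes. For $T\lesssim m/k^2$, no estimator improves on the order of risk of the zero matrix. For $T\gtrsim m$, the parameter count gives the correct rate. Between these, it overstates the risk by the factor $\sqrt{m/T}$.

The familiar rank and $\ell_1$ arguments give the rates $mk/T$ and $m\sqrt{k/T}$ that appear in Theorem 4.3. When $T\ll m$ and $k\ll m$, the minimax rate is smaller than both. For the MINAR model with $\|\Phi\|_F^2\asymp m^2$, Algorithm 1 attains the minimax rate up to logarithms once $T\gtrsim L^8$.

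## 6 Conclusion

We have determined the minimax risk of the RRMINAR(1) model up to a factor $L^3$. The non-negativity required by thinning lowers the necessary series length from at least $m/k_2+n/k_1$ to about $(m+n)/(k_1k_2)$. For large ranks, the size of the matrix can therefore replace the length of the series.

Several questions remain. The logarithmic factors are not sharp, and the spectral norm condition is stronger than stationarity. We also do not know whether the result for four time points, or the square-root rate at intermediate ranks, can be attained in polynomial time.

## A Appendix

### A.1 Standard results

**Matrix Bernstein inequality** (Tropp, 2015, Theorem 6.1.1). Let $Z$ be a sum of independent centered $d_1\times d_2$ matrices of spectral norm at most $b$. Put $v=\max\{\|\mathbb EZZ^\top\|_2,\|\mathbb EZ^\top Z\|_2\}$ and $d=d_1+d_2$. Then
$$\mathbb E\|Z\|_2\le\sqrt{2v\log d}+\tfrac b3\log d,\qquad\mathbb P(\|Z\|_2\ge t)\le d\,e^{-t^2/(2v+2bt/3)}.$$

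**Nets** (Vershynin, 2018, Chapter 4). For $\varepsilon\le1$, the unit ball of a $d$-dimensional normed space has an $\varepsilon$-net of size at most $(3/\varepsilon)^d$. For an $m\times n$ matrix, $\|M\|_2\le2\max a^\top Mb$, where $(a,b)$ ranges over a fixed set of at most $9^{m+n}$ pairs of unit vectors. An $m\times n$ matrix of independent uniform signs has expected norm $O(\sqrt{m+n})$.

**Assouad's lemma** (Tsybakov, 2009, Section 2.7.2, in its averaged form). Let the parameters be the vertices of a $Q$-dimensional Euclidean cube of side $\delta$. Suppose that the laws at adjacent vertices have Kullback–Leibler divergence at most one. Then the squared-error risk of any estimator, averaged over the vertices, is at least $Q\delta^2/30$.

### A.2 Proof of Proposition 2.1

Realize the process as $x_{t,i}=\Pi_{t,i}(\lambda_{t,i})$, where the $\Pi_{t,i}$ are independent unit-rate Poisson processes. Let $x^{(s)}$ be the chain driven by the same $\Pi_{t,i}$ for $t>s$ and started from $x^{(s)}_s=\mu$. We need the following lemma, which is proved in Section A.7.

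**Lemma A.1.** *(i) Every coordinate $Y$ of $x_t$, of $x_t^{(s)}$, or of their intensities satisfies $\mathbb E\exp(c_0^2Y/c_1^2)\le e^{2c_1}$.*

*(ii) For $h\ge1$, with probability at least $1-2c_1d\rho^h$, we have $x^{(s)}_t=x_t$ for all $t\ge s+h$.*

Take $h$ to be a sufficiently large multiple of $\ell$, rounded up. Let $y'$ be the analogue of $y$ for $x^{(-h)}$. List the counts of this chain at times $-h<t\le\tau$ in time order as $Y_1,\dots,Y_R$. Here $R=d(\tau+h)$, so $\log R\lesssim\ell$.

Given its predecessors, $Y_a$ is Poisson with a predictable mean $\lambda_a$. Write $\mu_a=\mathbb E\lambda_a$ and $\xi_a=Y_a-\lambda_a$. Iterating (2.1) gives
$$y'=H\xi,\qquad(\lambda_a-\mu_a)_a=H_1\xi,\qquad\|H\|_2,\ \|H_1\|_2\le(1-\rho)^{-1}.$$

Let $G_a=\{Y_a\le b,\ \lambda_a\le b\}$, $G'=\bigcap_aG_a$ and $G=G'\cap\{y=y'\}$. By Lemma A.1, $\mathbb P(G^c)\le e^{-\ell}$ when $b\ge1$ is a sufficiently large multiple of $\ell$.

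For any predictable $v_a$,
$$\mathbb E(1_{G_a}e^{v_a\xi_a}\mid\text{past})\le e^{bv_a^2}.$$
For $v_a\le1$ this follows from $e^{v}-1-v\le v^2$. For $v_a>1$ it follows from $\xi_a\le b$ on $G_a$. Hence every predictable vector $v$ satisfies
$$\mathbb E\,1_{G'}\exp(v^\top\xi-b|v|^2)\le1.\tag{A.1}$$
Chernoff's bound now gives the linear inequality.

For the quadratic inequality, we may assume that $M$ is symmetric. Write $H^\top MH=Q+Q^\top+\mathrm{diag}(\alpha)$, with $Q$ strictly lower triangular. Repeated bisection of the index set expresses $Q$ as a sum of $\lceil\log_2R\rceil$ direct sums of submatrices of $H^\top MH$. Therefore
$$\|Q\|_2\lesssim\ell\|M\|_2,\qquad \|Q\|_F+|\alpha|\lesssim\|M\|_F,\qquad \max_a|\alpha_a|\lesssim\|M\|_2 .$$
We have
$$y'^\top My'-\mathbb Ey'^\top My'=2\xi^\top Q\xi+\sum_a\alpha_a(\xi_a^2-\lambda_a)+\alpha^\top H_1\xi.\tag{A.2}$$

Consider the first term. The vector $Q\xi$ is predictable, so we may apply the Cauchy–Schwarz inequality and (A.1) with $v=2\theta Q\xi$. We then linearize with an independent standard Gaussian vector $\gamma$, as in Hsu et al. (2012), and apply (A.1) again. For $|\theta|\le(6b\|Q\|_2)^{-1}$, this gives
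$$\begin{aligned}\big(\mathbb E1_{G'}e^{\theta\xi^\top Q\xi}\big)^2&\le\mathbb E1_{G'}e^{4b\theta^2|Q\xi|^2}=\mathbb E1_{G'}e^{\sqrt{8b}\,\theta\gamma^\top Q\xi}\\&\le\mathbb Ee^{8b^2\theta^2|Q^\top\gamma|^2}\le e^{16b^2\theta^2\|Q\|_F^2}.\end{aligned}$$

For the second term, $|\xi_a^2-\lambda_a|\le b^2$ on $G_a$. The conditional mean of $\xi_a^2-\lambda_a$ is zero, and its conditional variance is $\lambda_a+2\lambda_a^2$. The polynomial $1+w+w^2$ is positive everywhere and dominates $e^w$ for $w\le1$. Thus, for $|\theta\alpha_a|\le b^{-2}$,
$$\mathbb E\big(1_{G_a}e^{\theta\alpha_a(\xi_a^2-\lambda_a)}\mid\text{past}\big)\le e^{3b^2\theta^2\alpha_a^2}.$$

The third term is covered by (A.1). By Chernoff's bound, on $G'$ the three terms of (A.2) are bounded in absolute value by constant multiples of
$$b\sqrt\zeta\|Q\|_F+b\zeta\|Q\|_2,\qquad b\sqrt\zeta|\alpha|+b^2\zeta\max_a|\alpha_a|,\qquad\sqrt{b\zeta}\,|\alpha|,$$
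each outside an event of probability at most $2e^{-\zeta}$.

Finally, the residuals of both chains are uncorrelated with covariance $\mathrm{diag}(\mu)$. Hence $\mathrm{Cov}(y)-\mathrm{Cov}(y')$ is the covariance of $(\Phi^{t+h}(x_{-h}-\mu))_{1\le t\le\tau}$. Its trace is $O(d\rho^{2h})$, which is at most one by the choice of $h$. So $|\mathbb Ey^\top My-\mathbb Ey'^\top My'|\le\|M\|_2$, and the proof is complete. ∎

### A.3 Proof of Proposition 3.1

It suffices to cover $\mathcal A(m,k)$ by balls of radius $\varepsilon/2$ and to select one of its points from each ball that meets it.

Every $A\in\mathcal A(m,k)$ equals $UV^\top$ for $m\times k$ matrices $U,V$ of spectral norm at most one. Taking $\varepsilon/4$-nets for both factors gives a cover of size at most $(12/\varepsilon)^{2mk}$. This proves the first bound.

For the second, let $r_i$ and $s_j$ be the row and column sums of $A$. Put $w_{ij}=1+\lfloor r_i+s_j\rfloor$, so that $w_{ij}\le1+2\sqrt m\le3m$. Since $A\ge0$ and $\|A\|_2\le1$,
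$$\sum_{i,j}w_{ij}A(i,j)\le\mathbf 1^\top A\mathbf 1+|A\mathbf 1|^2+|A^\top\mathbf 1|^2\le3m.$$

Fix a positive integer $l$. Round each $A(i,j)$, independently and without bias, to an adjacent multiple of $1/(lw_{ij})$. Call the resulting matrix $Z$. Then
$$|Z(i,j)-A(i,j)|\le\frac1l,\qquad\mathrm{Var}\,Z(i,j)\le\frac{A(i,j)}{lw_{ij}},\qquad\mathbb P\{Z(i,j)\ne0\}\le lw_{ij}A(i,j).$$
As $w_{ij}\ge\max\{r_i,s_j\}$, the variances sum to at most $1/l$ along each row and each column. By the matrix Bernstein inequality, some $l\asymp\varepsilon^{-2}\log(2m)$, not depending on $A$, gives $\mathbb E\|Z-A\|_2\le\varepsilon/6$. The expected number of non-zero entries of $Z$ is at most $3lm$.

By Markov's inequality, some realization has $\|Z-A\|_2\le\varepsilon/2$ and at most $9lm$ non-zero entries. Each such entry is a fraction in $(0,1]$ with denominator at most $3lm$. There are at most $(1+9l^2m^4)^{9lm}$ matrices of this kind, which proves the second bound. ∎

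### A.4 Proof of Theorem 4.1

*Upper bound.* Fix $\Theta,\Theta'\in\mathcal D$, and put $W=(\Theta-\Theta')(I-\Theta')^2$. By (2.3),
$$\mathbb Ez_tz_{t-1}^\top=-(I-\Phi)^2\Gamma,\qquad\mathbb Ez_{t+1}z_{t-1}^\top=-\Phi(I-\Phi)^2\Gamma.$$
Therefore
$$\mathbb ES(\Theta,\Theta')=\langle W,(\Theta-\Phi)(I-\Phi)^2\Gamma\rangle.\tag{A.3}$$

Differencing removes $\mu$. Hence $S(\Theta,\Theta')=y^\top My$ with $M=(T-3)^{-1}P_1^\top(I_{T-3}\otimes W)P_2$, where $\|P_1\|_2\le4$ and $\|P_2\|_2\le2$. It follows that
$$\|M\|_F\lesssim\|\Theta-\Theta'\|_F/\sqrt T,\qquad \|M\|_2\lesssim1/T.$$

Write $\pi=\mathrm{pen}(\Theta)+\mathrm{pen}(\Theta')$, and apply Proposition 2.1 with $\ell=10L$ and $\zeta=T\pi/L^2+10L$. There are at most $mn(J+1)^2\le e^{3L}$ families $\mathcal F$, so the sum of $e^{-\zeta}$ over all pairs is at most $e^{-6L}$. With probability at least $1-e^{-2L}$, all pairs therefore satisfy
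$$|S(\Theta,\Theta')-\mathbb ES(\Theta,\Theta')|\lesssim\|\Theta-\Theta'\|_F\sqrt\pi+\pi.$$

Work on this event. Fix $\Theta_*\in\mathcal D$, and put $\delta=\|\Theta_*-\Phi\|_F$. For $\Theta\in\mathcal D$, put $d=\|\Theta-\Theta_*\|_F$ and $W=(\Theta-\Theta_*)(I-\Theta_*)^2$. Then $(1-\rho)^2d\le\|W\|_F\le4d$. Moreover,
$$(\Theta-\Phi)(I-\Phi)^2-W=(\Theta_*-\Phi)(I-\Phi)^2+(\Theta-\Theta_*)\{(I-\Phi)^2-(I-\Theta_*)^2\}$$
has Frobenius norm at most $12\delta$. With $a=c_0(1-\rho)^4$, (A.3) and (2.3) give
$$\mathbb ES(\Theta,\Theta_*)\ge ad^2-K\delta d,\qquad|\mathbb ES(\Theta_*,\Theta)|\le K\delta d.$$
By Young's inequality,
$$S(\Theta,\Theta_*)-S(\Theta_*,\Theta)\ge\tfrac a2d^2-K'\{\delta^2+\mathrm{pen}(\Theta)+\mathrm{pen}(\Theta_*)\}.$$

Choose $K_0\ge K'$, and put $\Lambda=K'\delta^2+2K_0\mathrm{pen}(\Theta_*)$. Then $D(\Theta,\Theta_*)\ge\frac a2d^2-\Lambda$ for every $\Theta$. Since $D$ is antisymmetric, $\max_\Theta D(\Theta_*,\Theta)\le\Lambda$. Definition (3.1) now gives $D(\hat\Phi,\Theta_*)\le\Lambda$, so $\|\hat\Phi-\Theta_*\|_F^2\le4\Lambda/a$. We have proved
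$$\|\hat\Phi-\Phi\|_F^2\lesssim\min_{\Theta_*\in\mathcal D}\{\|\Theta_*-\Phi\|_F^2+\mathrm{pen}(\Theta_*)\}.\tag{A.4}$$

Rescale the factors so that $\Phi=\rho B\otimes A$ with $A\in\mathcal A(m,k_1)$ and $B\in\mathcal A(n,k_2)$. Approximate them by net points $A_*,B_*$ at dyadic scales $\varepsilon,\varepsilon'$. The differences have ranks at most $2k_1$ and $2k_2$, so
$$\|B\otimes A-B_*\otimes A_*\|_F\le\|B\|_F\|A-A_*\|_F+\|B-B_*\|_F\|A_*\|_F\le\sqrt{2k_1k_2}\,(\varepsilon+\varepsilon').$$
By Proposition 3.1, the right side of (A.4) is at most a constant times the sum of $L^3/T$, the term
$$k_1k_2\varepsilon^2+1_{\{\varepsilon<1\}}\frac mT\min\{k_1L^3,\ L^4\varepsilon^{-2}\},$$
and its counterpart for $B$.

Taking $\varepsilon=2^{-J}$ makes the displayed term $O(L^3mk_1/T)$. Alternatively, let $\varepsilon_0=\{L^4m/(Tk_1k_2)\}^{1/4}$, which exceeds $2^{-J}$. Take $\varepsilon\asymp\varepsilon_0$ if $\varepsilon_0<1$, and $\varepsilon=1$ otherwise. The term is then $O(L^2\sqrt{mk_1k_2/T})$. The better choice gives $O(L^3\psi_A)$, and $\varepsilon'$ is chosen likewise. Also, $\Theta_*=0$ gives the bound $k_1k_2+L^3/T$.

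Since $\psi\ge1/T$, the right side of (A.4) is $O(L^3\psi)$. The loss never exceeds $4p$, so the exceptional event contributes at most $4pe^{-2L}\lesssim\psi$ to the risk.

*Lower bound.* Put $m'=\lfloor m/2\rfloor$, $k=\min\{k_1,m'\}$ and $s=\lfloor m'/k\rfloor$. Then $k\asymp k_1$ and $ks\asymp m$. Choose $2k$ disjoint subsets $I_b,J_b$ ($b\in\mathbb Z/k\mathbb Z$) of $\{1,\dots,m\}$, each of size $s$.

Let $1\le l\le k$ and $0<a\le\beta$. For bits $\omega_{i,r}$, indexed by $i\in\bigcup_bI_b$ and $0\le r<l$, define
$$A_\omega(i,j)=\frac{a\,\omega_{i,r}}{ls}\qquad(i\in I_b,\ j\in J_{b+r}),$$
and let all other entries be zero. The columns within each $J_b$ coincide, so $\mathrm{rank}(A_\omega)\le k$. All row and column sums are at most $a$, so $\|A_\omega\|_2\le a$.

Take $B=\mathrm{diag}(I_{k_2},0)$, $\Phi_\omega=B\otimes A_\omega$ and $c=c_1(\mathbf 1-\Phi_\omega\mathbf 1)$. Then $\mu=c_1\mathbf 1$, and (2.2) holds. The matrices $\Phi_\omega$ are the vertices of a cube of dimension $ksl$ and squared side
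$$\delta^2=\frac{k_2a^2}{l^2s}.$$

For every $\omega$, the cells with row index in $\bigcup_bJ_b$ are i.i.d. Poisson$(c_1)$. All intensities depend on the past only through these cells. Adjoin their values at time $0$ to the data, which can only increase divergences. At adjacent vertices, the intensities differ by $(\Phi_\omega-\Phi_{\omega'})(x_{t-1}-\mu)$, whose mean squared norm is $c_1\delta^2$. The divergence of Poisson$(\lambda)$ from Poisson$(\lambda')$ is at most $(\lambda-\lambda')^2/\lambda'$. By the chain rule, the divergence between adjacent vertices is thus at most $Tc_1\delta^2/c_0$.

Now choose
$$u=\sqrt{Tk_2/s},\quad l=\min\{k,\lceil u\rceil\},\quad a=\min\{\beta,\sqrt{c_0/c_1}\}\min\{1,l/u\}.$$
The divergence is then at most one, and Assouad's lemma gives
$$\mathfrak R\gtrsim ksl\,\delta^2\asymp kk_2\min\{1/l,\ l/u^2\}.$$
If $u\le k$, this is $kk_2/\lceil u\rceil\asymp\min\{k_1k_2,\sqrt{mk_1k_2/T}\}$. If $u>k$, it is $k^2s/T\asymp mk_1/T$. Hence $\mathfrak R\gtrsim\min\{k_1k_2,\psi_A\}$.

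For $n\ge2$, transposing the model gives the same bound with $\psi_B$. For $n=1$, we have $\psi_B\le\psi_A$. Thus $\mathfrak R\gtrsim\psi$. ∎

### A.5 Proof of Theorem 4.2

Keep $m'$, $k$ and $B$ from the preceding proof. Let $A_\omega$ vanish outside an $m'\times k$ block whose row and column index sets are disjoint. On this block, let it equal $a\omega/\sqrt m$, where $\omega$ is a sign matrix and
$$a=a_0\min\{1,\sqrt{m/(Tk_2)}\},\qquad a_0\le1/2.$$
Each $\Phi_\omega$ is nilpotent and so defines a stationary process. These matrices form a cube of dimension $m'k$ with $\delta^2=4k_2a^2/m$. As before, adjacent divergences are at most $T\delta^2/2\le1$. The average risk is therefore at least $m'k\delta^2/30$.

We may project any estimator onto the solid cube, after which its loss is at most $m'k\delta^2$. For a small constant $a_0$, Markov's inequality shows that at most a fraction $1/60$ of the vertices have $\|A_\omega\|_2>\rho$. Some admissible vertex thus has risk at least
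$$m'k\delta^2/60\asymp\min\{k_1k_2,\ mk_1/T\}.$$
Transposition gives the other term when $n\ge2$, and that term is dominated when $n=1$. Finally, $mk_1+nk_2\ge k_1^2+k_2^2\ge k_1k_2$. ∎

### A.6 Proof of Theorem 4.3

Since $\|\Phi\|_F^2\le p$, the signal condition implies $T\ge4h^2$. Hence $N\ge1$ and $\sigma^2\asymp L^8/T$.

The restarted pairs $(x^{((j-1)h)}_{jh-1},x^{((j-1)h)}_{jh})$ use disjoint sets of Poisson processes, so they are independent. By Lemma A.1(ii), each differs from $(x_{jh-1},x_{jh})$ with probability at most $2c_1p\rho^{h-1}$. The joint law of the observed pairs is therefore within total variation distance $4c_1pT\rho^{h-1}\le e^{-4L}$ of the law of independent stationary pairs. We work under the latter law.

The matrix $Y$ in step $r$ can be written as
$$Y=\Phi+(\Theta_{r-1}-\Phi)(I-\eta\Gamma)+\Xi,$$
where $\Xi$ is centered given the earlier batches. By (2.3), $\|I-\eta\Gamma\|_2\le q:=1-\eta c_0<1$. We need the following lemma, which is proved in Section A.8.

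**Lemma A.2.** *Fix $\Theta_{r-1}$ with $\|\Theta_{r-1}\|_2\le1$, and fix $U,V$ of unit Frobenius norm. With probability at least $1-e^{-5L}$:*

*(i) $\|\mathcal R(\Xi)\|_2\le\sigma(m+n)$;*

*(ii) $|\langle\Xi,V\otimes U\rangle|$, $\|\Xi_V\|_{\max}$ and $\|\Xi^U\|_{\max}$ are at most $\sigma$;*

*(iii) $\|\Xi_V\|_2\le\sigma\sqrt m$ if $\|V\|_2\le\sqrt{N/m}$, and $\|\Xi^U\|_2\le\sigma\sqrt n$ if $\|U\|_2\le\sqrt{N/n}$.*

Apply the lemma conditionally at each of the $2h\le T$ steps. The total failure probability, including the change of law, is at most $e^{-2L}$.

Let $e_r=\|\Theta_r-\Phi\|_F$. Proximal maps and singular value clipping are non-expansive in Frobenius norm, and clipping fixes $\Phi$. Hence
$$e_r\le qe_{r-1}+\|\mathrm{prox}_g(\Phi+\Xi)-\Phi\|_F.\tag{A.5}$$
If $g(\Phi_0)<\infty$ and $H=\mathrm{prox}_g(\Phi_0+\Xi)-\Phi_0$, comparison of objective values gives
$$\tfrac12\|H\|_F^2\le\langle\Xi,H\rangle+g(\Phi_0)-g(\Phi_0+H).\tag{A.6}$$
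For any matrices $P,Z$ with $\mathrm{rank}(P)\le k$, we also have
$$\begin{aligned}\|Z\|_*+\|P\|_*-\|P+Z\|_*&\le2\sqrt{2k}\,\|Z\|_F,\\ \|Z\|_1+\|P\|_1-\|P+Z\|_1&\le2\|P\|_1.\end{aligned}\tag{A.7}$$
The second inequality is the triangle inequality. For the first, let $Z'$ be the part of $Z$ orthogonal to both singular spaces of $P$. Then $\|P+Z'\|_*=\|P\|_*+\|Z'\|_*$, so the left side is at most $2\|Z-Z'\|_*$. The matrix $Z-Z'$ has rank at most $2k$.

*First stage.* Put $\tau=\sigma(m+n)$. Since $\mathcal R(\Phi)$ has rank one, Lemma A.2(i), (A.6) and (A.7) give $e_r\le qe_{r-1}+6\tau$. As $e_0\le\sqrt p$ and $K_1$ is large,
$$e_h\le\bar e:=28\tau/(1-q).$$

*Second stage.* Put $s=\|\Phi\|_F$. For large $K_3$, the signal condition gives $s\ge8\bar e/(1-q)$. Suppose inductively that $e_{r-1}\le\bar e$.

The leading singular value $\hat s$ of $\mathcal R(\Theta_{r-1})$ satisfies $\hat s\ge s-\bar e\ge(m+n)/\sqrt N$. For unit vectors $a,b$,
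$$\hat s\,a^\top Vb=\langle\Theta_{r-1},ab^\top\otimes U\rangle\le\|U\|_*\le\sqrt m.$$
Thus $\|V\|_2\le\sqrt{N/m}$. Similarly $\|U\|_2\le\sqrt{N/n}$, so Lemma A.2(iii) applies.

Let $\Phi_0$ be the orthogonal projection of $\Phi$ onto $\mathcal T$. Best rank-one approximation gives $\|\Phi-\hat sV\otimes U\|_F\le2e_{r-1}$. The sines of the angles between $A$ and $U$, and between $B$ and $V$, are therefore at most $2e_{r-1}/s$. Since $\|\Phi-\Phi_0\|_F$ is $s$ times their product,
$$\|\Phi-\Phi_0\|_F\le4e_{r-1}^2/s\le\tfrac{1-q}2e_{r-1}.$$

As $g=\infty$ outside $\mathcal T$, we have $\mathrm{prox}_g(\Phi+\Xi)=\mathrm{prox}_g(\Phi_0+\Xi)$. Every $H\in\mathcal T$ satisfies
$$H=V\otimes H_V+H^U\otimes U-\langle H,V\otimes U\rangle V\otimes U.$$
Lemma A.2 thus gives $\langle\Xi,H\rangle\le g(H)+\sigma\|H\|_F$.

The matrix $(\Phi_0)_V=\langle B,V\rangle A$ has rank at most $k_1$. By non-negativity, its $\ell_1$ norm is at most $\|B\|_F\mathbf 1^\top A\mathbf 1\le m\sqrt{k_2}$. The symmetric statements hold for $(\Phi_0)^U$. Put
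$$\nu=\sigma+\min\{\sigma^2mk_1,\ \sigma m\sqrt{k_2}\}^{1/2}+\min\{\sigma^2nk_2,\ \sigma n\sqrt{k_1}\}^{1/2},$$
and note that $\nu\le2\tau$. By the choice of $g_1$ and $g_2$, (A.6) and (A.7) give $\frac12\|H\|_F^2\le3\nu\|H\|_F+2\nu^2$. Hence $\|H\|_F\le7\nu$, and (A.5) becomes
$$e_r\le\tfrac{1+q}2e_{r-1}+7\nu\le\bar e.$$
This closes the induction. Iterating $h$ times, with $\bar e\le s\le\sqrt p$ and $K_1$ large, gives $e_{2h}\lesssim\nu$. Substituting $\sigma^2\asymp L^8/T$ proves the theorem. ∎

### A.7 Proof of Lemma A.1

For (ii), the coupling gives the entrywise inequality
$$\mathbb E|x_t-x_t^{(s)}|\le\Phi\,\mathbb E|x_{t-1}-x^{(s)}_{t-1}|,$$
where absolute values are taken coordinatewise. At time $s$ the left side is at most $2\mu$. The two chains therefore differ at time $s+h$ with probability at most $2\,\mathbf 1^\top\Phi^h\mu\le2c_1d\rho^h$. Once equal, they remain equal.

For (i), put $\theta=c_0^2/c_1$, $\varrho=c_0/c_1$ and $M_t=\max_i\mathbb E\exp(\theta x^{(s)}_{t,i}/\mu_i)$. Since $\theta/\mu_i\le\varrho<1$, we have $e^{\theta/\mu_i}-1\le(1+\varrho)\theta/\mu_i$. Hence
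$$\mathbb E\exp\Big(\frac{\theta x^{(s)}_{t,i}}{\mu_i}\Big)\le e^{2\theta}\,\mathbb E\exp\Big(\sum_jw_j\frac{\theta x^{(s)}_{t-1,j}}{\mu_j}\Big),\qquad w_j=(1+\varrho)\frac{\Phi(i,j)\mu_j}{\mu_i}.$$
As $\Phi\mu=\mu-c$, we have $\sum_jw_j\le1-\varrho^2$. Hölder's inequality gives $M_t\le e^{2\theta}M_{t-1}^{1-\varrho^2}$. Starting from $M_s=e^\theta$, induction yields $M_t\le e^{2\theta/\varrho^2}=e^{2c_1}$.

Since $\mu_i\le c_1$, this proves the bound for $x^{(s)}$. Part (ii) and Fatou's lemma transfer it to the stationary law. Conditional Jensen's inequality transfers it to the intensities. ∎

### A.8 Proof of Lemma A.2

A batch consists of two time points of a stationary process (2.1) with coefficient $I_{2N}\otimes\Phi$. Thus Proposition 2.1 applies with $\ell=30L$. For fixed $W$, the quantity $\langle\Xi,W\rangle$ is a centered quadratic form with $\|M\|_F\lesssim\|W\|_F/\sqrt N$ and $\|M\|_2\lesssim\|W\|_2/N$. On $G$, outside an event of probability at most $6e^{-\zeta}$,
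$$|\langle\Xi,W\rangle|\lesssim L\sqrt{\zeta/N}\,\|W\|_F+L^2\zeta\|W\|_2/N.$$

Part (ii) follows from a union bound over $1+m^2+n^2$ matrices $W$ of unit Frobenius norm, with $\zeta\asymp L$.

For (iii), take $W=V\otimes ab^\top$, with $(a,b)$ in a net of size $9^{2m}$, and $\zeta\asymp mL$. If $\|V\|_2\le\sqrt{N/m}$, the resulting bound is $O(L^3\sqrt{m/N})$. The bound for $\Xi^U$ is symmetric.

For (i), write $u_i^+-\Theta_{r-1}u_i=\mathrm{vec}(P_i)$ and $u_i=\mathrm{vec}(Q_i)$, where $P_i,Q_i$ are $m\times n$. Put $Z_i=\mathcal R\{\mathrm{vec}(P_i)\mathrm{vec}(Q_i)^\top\}$. The identity
$$\mathrm{vec}(A')^\top Z_i\,\mathrm{vec}(B')=\langle P_i^\top A'Q_i,B'\rangle$$
shows that $\|Z_i\|_2\le\|P_i\|_2\|Q_i\|_2$. By the linear inequality of Proposition 2.1 and a net argument, there is $b\asymp L^2(m+n)$ such that $\mathbb P(\|Z_i\|_2>b)\le e^{-20L}$.

Replace $Z_i$ by zero when its norm exceeds $b$. Except with probability $Ne^{-20L}$, no summand changes. By Lemma A.1(i), $\mathbb E\|Z_i\|_2^2\lesssim p^2$. The Cauchy–Schwarz inequality then shows that each mean changes by $O(pe^{-10L})$ in norm. Applying the matrix Bernstein inequality to the truncated summands gives, outside a further event of probability at most $e^{-10L}$,
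$$\|\mathcal R(\Xi)\|_2\lesssim b\Big(\sqrt{\frac LN}+\frac LN\Big)+pe^{-10L}\lesssim\frac{L^3(m+n)}{\sqrt N}.$$
Taking $K_2$ sufficiently large completes the proof. ∎
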